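# The Choquet Bound for Bi-elastic Neighbourhoods: A Sharp Constant and a Matching Hardness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wallner's generalized bi-elastic neighbourhoods of a probability are coherent, but need not be 2-monotone. The Choquet integral therefore gives only an upper bound on the maximal bias of an expectation. We show that, for an atomless central distribution, this bound is too large by a factor of at most

$$\kappa=\frac{2+\ln 2}{2-\ln 2}=2.0607\ldots,$$

and that κ is best possible. For arbitrary precise centres, and for 2-monotone centres on finite spaces, the factor is at most 25/12. For the uniform centre on n points it is at most κ + O(1/n), and here κ is also a computational threshold. Achieving any fixed smaller factor requires exponentially many evaluations of the lower probability, and is NP-hard for succinctly described neighbourhoods.

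**Keywords**

interval probability, neighbourhood models, bi-elasticity, Choquet integral, natural extension, hardness of approximation

## 1 Introduction

A basic task in robust statistics is to find out how far an expectation can move when a central distribution p is replaced by a neighbourhood. Let the neighbourhood consist of all probabilities q that dominate a set function L ≤ p. The *maximal bias* of a bounded variable X is

$$\Delta(X)=\sup_{q\ge L}\,(E_pX-E_qX).$$

It is at most the *Choquet bound*

$$\Gamma(X)=\int (p-L)(X>x)\,dx,$$

which uses L only on the level sets of X. On a finite space the two agree for all X exactly when L is 2-monotone (see [10], [11]). This covers Buja's pseudo-capacities L = f∘p with f convex [4].

Wallner [12] proved that coherence survives when convexity is weakened to *bi-elasticity*. For models of the form f∘p, closely related star-shapedness conditions appear in the work of Wasserman and Kadane [13] and of Aouani and Chateauneuf [2]. Wallner's third and largest class of models needs no function f: it is defined by inequalities between nested events. His Theorem 4 constructs, for any *one* event, a member of the neighbourhood that attains L there.

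Expectations depend on a whole *chain* of events. We determine how much of Wallner's theorem extends to chains. For an atomless centre, a single member of the neighbourhood realizes the fraction 1/κ of p − L along any given finite chain, and no larger fraction can be guaranteed. In particular Γ ≤ κΔ. The examples that prove sharpness also show that, on large finite uniform spaces, no method using subexponentially many values of L achieves a fixed factor below κ.

The closest quantitative results known to us come from discrete optimization, where Γ is called the Lovász extension of p − L. Ajayi, Lee and Schaefer [1] bound the gap between the Lovász extension and the convex closure by n times the largest violation of submodularity. El Halabi and Jegelka [6] give bounds in terms of parameters of weak diminishing returns. Our bounds involve no parameter of this kind and do not grow with the space. For the special models f∘p, the classical comparison of a quasi-concave function with its concave majorant ([3], Chapter 2) gives the factor 2 (see Section 6). Our examples show that 2 fails for the third class.

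Two ideas in the hardness proofs are borrowed. Hiding a random set from an algorithm is a standard device (e.g. [7]). Replacing the random set by a list-decodable code is due to Dobzinski and Vondrák [5].

Section 2 fixes the terminology, and Section 3 states the main results, Theorems 1 and 2. Their proofs rest on two later theorems. Theorem 3 in Section 4 supplies the examples, and Theorem 4 in Section 5 is the local statement about chains. Section 6 discusses the scope of the results.

## 2 Basic Definitions

Let (Ω, 𝒜) be a measurable space. All lower bounds L, L₀: 𝒜 → [0,1] take the value 0 at ∅ and 1 at Ω. Their conjugates are U(A) = 1 − L(¬A) and U₀(A) = 1 − L₀(¬A). The *structure* 𝓜(L) is the set of probability measures q ≥ L. We call L *2-monotone* if L(A) + L(B) ≤ L(A∪B) + L(A∩B) for all events A, B. Throughout, λ = ln 2 and κ = (2+λ)/(2−λ).

**Definition 1** ([12], conditions (15)–(17)) L is a *bi-elastic neighbourhood* of the *centre* L₀ if L₀(A) = 1 implies L(A) = 1, and if for all events A ⊆ B

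$$L(A)\,L_0(B)\le L_0(A)\,L(B),\tag{1}$$

$$U_0(A)\,U(B)\le U(A)\,U_0(B).\qquad\square\tag{2}$$

Taking B = Ω in (1) gives L ≤ L₀. It also follows from (1) that L is monotone whenever L₀ is.

For a precise centre L₀ = p, put h = p − L. Then (1) and (2) are equivalent to

$$h(B)\,p(A)\le h(A)\,p(B)\quad\text{and}\quad h(A)\,p(\neg B)\le h(B)\,p(\neg A),\qquad A\subseteq B.\tag{3}$$

Property (3) is preserved by positive multiples and by pointwise minima. It holds for g∘p whenever g is concave and non-negative.

**Definition 2** For bounded measurable X, let $C_L(X)=\inf X+\int_{\inf X}^{\infty}L(X>x)\,dx$ be the Choquet integral. The *maximal bias* and the *Choquet bound* are

$$\Delta(X)=C_{L_0}(X)-\inf_{q\in\mathcal M(L)}E_qX,\qquad \Gamma(X)=C_{L_0}(X)-C_L(X).\qquad\square$$

Clearly Δ ≤ Γ. We shall use Shapley's theorem [11]: if Ω is finite and L is 2-monotone, then for every chain of events some member of 𝓜(L) agrees with L on that chain. In that case Δ = Γ.

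Coherence alone gives no bound on Γ/Δ.

**Example 1** Let p be uniform on {0,1}², and let L be the lower envelope of all distributions with uniform marginals. Let X be the sum of the two coordinates. Every q ∈ 𝓜(L) has uniform marginals, so Δ(X) = 0. But L(X ≥ 1) = 1/2 and L(X = 2) = 0, so Γ(X) = 1/2. □

**Definition 3** A probability p is *δ-fine* if Ω has a finite partition into events of probability at most δ. □

An atomless probability is δ-fine for every δ > 0. The uniform probability on n points is (1/n)-fine.

## 3 The Choquet Bound and Its Optimality

**Theorem 1** ***(Accuracy of the Choquet bound)*** *In parts 1 and 2, let L be a bi-elastic neighbourhood of L₀, and let X be bounded and measurable.*

1. *If L₀ is a probability, or if Ω is finite and L₀ is 2-monotone, then* $\Gamma(X)\le\frac{25}{12}\Delta(X)$.
2. *If L₀ is a δ-fine probability with δ ≤ 1/10, then* $\Gamma(X)\le\kappa e^{6\delta}\Delta(X)$. *In particular, Γ(X) ≤ κΔ(X) for every atomless precise centre.*
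3. *For every atomless probability p and every R < κ, there are a bi-elastic neighbourhood of p and a simple X with Γ(X) > RΔ(X).* □

*Proof.* In parts 1 and 2, L₀ and L are monotone, so Γ and Δ are continuous in the supremum norm. We may therefore assume $X=a_0+\sum_j a_j1_{A_j}$, where the $A_j$ form a finite chain and $a_j>0$ for j ≥ 1.

Some p ∈ 𝓜(L₀) agrees with L₀ on this chain, either trivially or by Shapley's theorem. Let c be the asserted constant. Theorem 4 below gives q ∈ 𝓜(L) with

$$E_qX\le C_{L_0}(X)-\frac1c\sum_ja_j\,(L_0-L)(A_j)=C_{L_0}(X)-\frac{\Gamma(X)}c .$$

Hence Γ(X) ≤ cΔ(X). For part 3, apply Theorem 3 below with M = 1, Y ≠ ∅ and η small. □

Call a number Z an *R-estimate* if Δ(X) ≤ Z ≤ RΔ(X). For the uniform centre on n ≥ 10 points, Γ(X) is a $\kappa e^{6/n}$-estimate, and computing it takes at most n − 1 evaluations of L. The next theorem shows that this factor is asymptotically optimal.

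**Theorem 2** ***(Hardness below κ)*** *Fix R with 1 ≤ R < κ.*

1. *There are a > 0 and a positive integer d with the following property. For every multiple n of d, there is a variable X on n points such that any randomized algorithm needs at least* $ae^{an}$ *evaluations of L in the worst case, if it is to return an R-estimate with probability at least 2/3 for every bi-elastic neighbourhood L of the uniform distribution.*
2. *Computing an R-estimate is NP-hard for succinctly described neighbourhoods. More precisely, to each Boolean formula φ one can assign a space of polynomial size, a variable X computable in polynomial time, and a bi-elastic neighbourhood L of the uniform distribution, such that:*
   - *given φ and A, the value L(A) can be computed within* $2^{-k}$ *in time polynomial in |φ| and k;*
   - *comparing any R-estimate with a fixed rational number decides whether φ is satisfiable.* □

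The proof follows Theorem 3.

## 4 Neighbourhoods with Hidden Events

We start from a pseudo-capacity and raise its lower bound near a few events whose indicators average to X. This reduces the maximal bias by a factor close to κ, but changes nothing on the level sets of X.

**The profile.** For 0 ≤ s ≤ 1/2 put

$$\xi(s)=2-\ln(2-2s),\qquad b(s)=1-\frac1{2(1-s)\,\xi(s)}.$$

Here ξ increases from 2 − λ to 2, with ξ′ = 1/(1−s). The product (1−s)ξ has derivative 1 − ξ < 0, so b decreases to b(1/2) = 1/2. Extend b to [0,1] by b(1−s) = 1 − b(s), and define

$$\psi(s)=(1+|1-2s|)\,e^{-|1-2s|},\qquad D^*(s)=\int_0^1\bigl|1_{[0,s]}-b\bigr|,\qquad Q(s)=\psi(s)\,e^{2D^*(s)}.$$

All three functions are symmetric about 1/2. For s ≤ 1/2 we have $D^*(s)=\ln\frac{\xi}{2-\lambda}+\frac12-s$, and hence

$$Q=\frac{2(1-s)\,\xi^2}{(2-\lambda)^2},\qquad Q'=\frac{2\xi(2-\xi)}{(2-\lambda)^2}.$$

On [0,1/2] the derivative Q′ decreases to 0. Thus Q is concave on [0,1], with 2 ≤ Q < 3 and |Q′| < 2. By symmetry,

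$$\begin{aligned}Q(0)+\int_0^1Q'b&=Q(0)+\int_0^{1/2}Q'\,(2b-1)\\&=Q(\tfrac12)-\int_{2-\lambda}^{2}\frac{2(2-\xi)}{(2-\lambda)^2}\,d\xi=\frac{4-\lambda^2}{(2-\lambda)^2}=\kappa.\end{aligned}\tag{4}$$

**The discretization.** Fix a rational η ∈ (0,1). Choose an even m, a prime N, and multiples of 1/N

$$1=b_1\ge b_2\ge\dots\ge b_m=0,\qquad b_j+b_{m+1-j}=1,$$

such that the step function $\tilde b$ with value $b_j$ on ((j−1)/m, j/m] satisfies $\int|\tilde b-b|\le\eta$. For large m and N, it suffices to round b(j/m) upwards for 2 ≤ j ≤ m/2 and to reflect. Put ε = 1/(3m).

Let M ≥ 1, and let (Ω, 𝒜, p) be partitioned into mMN equiprobable *cells* (j,i,z), where 1 ≤ j ≤ m, 1 ≤ i ≤ M and $z\in\mathbb Z_N$. Such a partition exists if p is atomless, and also if p is uniform on mMN points. Let $X=b_j$ on the cell (j,i,z).

For a word $y\in\mathbb Z_N^M$, let $B_y$ be the union of the cells with

$$(z-y_i)\bmod N<Nb_j .$$

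Then $p(B_y)=1/2$. The *shifts* of y are the N words obtained by adding one constant to all its entries. For every y, the variable X is the average of $1_{B_{y'}}$ over the shifts y′ of y.

**The neighbourhoods.** Let $Y\subseteq\mathbb Z_N^M$ be closed under shifts. For an event A with s = p(A), define

$$H_y(A)=\psi(s)\,e^{2p(A\triangle B_y)},$$

$$h_Y(A)=\min\Bigl\{s,\;1-s,\;\varepsilon Q(s),\;\min_{y\in Y}\varepsilon e^{4\eta}H_y(A)\Bigr\},\qquad L_Y=p-h_Y.\tag{5}$$

Write $\Delta_Y$ and $\Gamma_Y$ for the functionals belonging to $L_Y$. Finally, put $D(A)=E_p|1_A-X|$, and say that A *exposes* y if

$$p(A\triangle B_y)<D(A)-\eta .$$

**Theorem 3** ***(Hidden events)*** *With these definitions:*

1. $L_Y$ *is a bi-elastic neighbourhood of p, and* $L_\emptyset$ *is a pseudo-capacity.*
2. *Any y not exposed by A can be omitted from the minimum in (5).*
3. $\Gamma_Y(X)\ge\varepsilon(\kappa-2\eta)$.
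4. *If Y ≠ ∅, then* $\Delta_Y(X)\le\varepsilon e^{4\eta}$. □

*Proof.* 1.) The derivative (ln ψ)′(r) equals 2 − 1/(1−r) for r ≤ 1/2, and 1/r − 2 for r ≥ 1/2. Since 1/r + 1/(1−r) ≥ 4, on all of (0,1) we have

$$2-\frac1{1-r}\le(\ln\psi)'(r)\le\frac1r-2 .$$

Let A ⊆ A′ have probabilities s ≤ s′. Their distances $p(\cdot\,\triangle B_y)$ differ by at most s′ − s, so

$$-\int_s^{s'}\frac{dr}{1-r}\le\ln\frac{H_y(A')}{H_y(A)}\le\int_s^{s'}\frac{dr}{r}.$$

This is (3) for $H_y$; when an integral diverges, the corresponding inequality in (3) is trivial. The other terms in (5) are non-negative concave functions of s. Hence $h_Y$ satisfies (3).

The remaining requirements of Definition 1 follow from $0\le h_Y\le\min(p,1-p)$. Moreover $L_\emptyset=f\circ p$ with the convex function f(s) = s − min{s, 1−s, εQ(s)}.

2.) The decreasing rearrangement of X is $\tilde b$. Therefore

$$D(A)=\tfrac12+\int_A(1-2X)\,dp\ge\tfrac12+\int_0^s(1-2\tilde b)=\int_0^1\bigl|1_{[0,s]}-\tilde b\bigr|\ge D^*(s)-\eta .$$

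If A does not expose y, then $p(A\triangle B_y)\ge D^*(s)-2\eta$, and so $e^{4\eta}H_y(A)\ge Q(s)$.

3.) For 1 ≤ j < m, let $A_j$ be the union of the cells with first index at most j. Then $p(A_j\triangle B_y)=D(A_j)$ for all y, so $A_j$ exposes no word. Since εQ < 1/m, part 2 gives $h_Y(A_j)=\varepsilon Q(j/m)$. Summation by parts, (4) and |Q′| < 2 yield

$$\Gamma_Y(X)=\varepsilon\sum_{j<m}(b_j-b_{j+1})\,Q(j/m)=\varepsilon\Bigl(Q(0)+\int_0^1Q'\tilde b\Bigr)\ge\varepsilon(\kappa-2\eta).$$

4.) For y ∈ Y we have $H_y(B_y)=1$. Hence every $q\in\mathcal M(L_Y)$ satisfies $p(B_y)-q(B_y)\le\varepsilon e^{4\eta}$. Now average over the shifts of one y ∈ Y. □

*Proof of Theorem 2.* Choose η with $Re^{4\eta}<\kappa-2\eta$. This fixes m, N and ε. Let p be uniform on n = mMN points. Since $L_\emptyset$ is 2-monotone, $\Delta_\emptyset(X)=\Gamma_\emptyset(X)$.

By Theorem 3, an R-estimate is at least ε(κ − 2η) if Y = ∅, and at most $R\varepsilon e^{4\eta}$ otherwise. A fixed rational threshold therefore separates the two cases.

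We can write

$$p(A\triangle B_y)=\frac1M\sum_{i=1}^M d_i(y_i),\qquad D(A)=\frac1M\sum_{i=1}^M\bar d_i .\tag{6}$$

Here $d_i(y_i)\in[0,1]$ is the conditional probability of $A\triangle B_y$ given that the second index is i, and $\bar d_i$ is the mean of $d_i$ over $\mathbb Z_N$.

1.) Draw y uniformly, and let Y consist of its shifts. By (6) and Hoeffding's inequality [9], a fixed event exposes some member of Y with probability at most $Ne^{-2\eta^2M}$.

Consider an algorithm that makes at most T evaluations. Fix its random bits and run it on $L_\emptyset$. By Theorem 3, part 2, its run on $L_Y$ is identical, except with probability at most $TNe^{-2\eta^2M}$. On the other hand, its output must exceed the threshold with probability at least 2/3 on $L_\emptyset$, and at most 1/3 on $L_Y$. Hence

$$T\ge\frac{e^{2\eta^2M}}{3N}.$$

Since M = n/(mN), this proves part 1 with d = mN.

2.) We use the following result of Guruswami and Sudan [8]. For a fixed prime N and fixed η > 0, there are polynomial-time encodings $\mathrm{Enc}:\mathbb Z_N^\ell\to\mathbb Z_N^M$, with M polynomial in ℓ, that can be list decoded: given any $r\in\mathbb Z_N^M$, one can list in polynomial time all x for which Enc(x) agrees with r in at least (1+η)M/N positions.

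Let φ have ℓ variables. Let Y consist of all shifts of the words Enc(x), where $x\in\{0,1\}^\ell$ satisfies φ. Then Y ≠ ∅ exactly when φ is satisfiable. It remains to evaluate $L_Y(A)$. By Theorem 3, part 2, it suffices to compute a subset of Y that contains every member exposed by A.

The formula $\pi_i(z)=(1+\bar d_i-d_i(z))/N$ defines a probability vector on $\mathbb Z_N$. If A exposes y, then (6) gives

$$\frac1M\sum_i\pi_i(y_i)>\frac{1+\eta}N .$$

Generate a word r with $r_i\sim\pi_i$ by applying all M quantile functions to the same uniform random number. At most MN words can result, and they can be listed in polynomial time. By the last inequality, each exposed y agrees with one of them in more than (1+η)M/N positions.

Now list decode all shifts of these words, keep the satisfying assignments, and take all shifts of their encodings. This is the required subset. Formula (5) then becomes a minimum of polynomially many elementary expressions, which can be evaluated to the stated precision. □

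## 5 Approaching the Lower Bound along a Chain

It remains to prove the statement behind the upper bounds. Like Theorem 4 of [12], it is local: the centre only has to be attained on the events under consideration.

**Theorem 4** ***(Chains)*** *Let L be a bi-elastic neighbourhood of a 2-monotone L₀. Let* $(A_j)$ *be a finite chain of events, and suppose that some p ∈ 𝓜(L₀) agrees with L₀ on this chain. Then there is q ∈ 𝓜(L) with*

$$q(A_j)\le L_0(A_j)-\frac1c\bigl(L_0(A_j)-L(A_j)\bigr)\quad\text{for all } j,$$

*where one may take*

1. *c = 25/12 in general;*
2. $c=\kappa e^{6\delta}$ *if L₀ = p is δ-fine and δ ≤ 1/10.* □

Put h = p − L ≥ 0. We first compare the values of h on two events that need not be nested. For events A and B, write

$$s=p(A),\quad t=p(B),\quad u=p(A\setminus B),\quad v=p(B\setminus A),\quad w=t+u=s+v .$$

**Lemma 1** *Suppose that 0 < s, t < 1 and L₀(A) = s. Then*

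$$h(A)\,t(1-w)\le h(B)\,(1-s)w,\tag{7}$$

$$h(A)\,(1-t)(t-v)\le h(B)\,s(1-t+v).\qquad\square\tag{8}$$

*Proof.* For (7) we pass through A∪B, as in the proof of Theorem 4 in [12]. Let w₀ = L₀(A∪B), so that s ≤ w₀ ≤ w. Applying (2) to ¬(A∪B) ⊆ ¬A gives

$$L(A\cup B)\le w_0-\frac{(1-w_0)\,h(A)}{1-s}.$$

By (1) and L₀(B) ≤ t,

$$L(B)\le t\,\frac{L(A\cup B)}{w_0}\le t\Bigl(1-\frac{h(A)}{1-s}\cdot\frac{1-w}{w}\Bigr),$$

which is (7).

For (8), put τ = U₀(¬B), ω = U₀(¬(A∩B)) and θ = h(A)/s ∈ [0,1]. We have 1 − t ≤ τ ≤ ω. The 2-monotonicity of L₀ gives ω ≤ τ + w₀ − s ≤ τ + v.

Applying (1) to A∩B ⊆ A gives U(¬(A∩B)) ≥ (1−θ)ω + θ. Applying (2) to ¬B ⊆ ¬(A∩B) then gives

$$U(\neg B)\ge(1-\theta)\tau+\theta\frac{\tau}{\tau+v}\ge(1-\theta)(1-t)+\theta\frac{1-t}{1-t+v}.$$

Subtracting 1 − t yields (8). □

For a fine centre we can do better, by exchanging small pieces while the probability is close to 1/2. Define the continuously differentiable function

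$$\Phi(w)=\frac{w}{1-w}\quad(w\le\tfrac12),\qquad\Phi(w)=e^{4w-2}\quad(w\ge\tfrac12).$$

**Lemma 2** *Let p be δ-fine with δ ≤ 1/10, and let h ≥ 0 satisfy (3). If 0 < t ≤ 1/2 and 0 < s < 1, then*

$$h(A)\le e^{6\delta}\,\frac{h(B)}t\cdot\begin{cases}(1-s)\,\Phi(w),&s\le\frac12,\\ s\,e^{4v},&s\ge\frac12.\end{cases}\qquad\square$$

*Proof.* By (3), enlarging an event multiplies h by at most exp ∫dr/r, and shrinking it multiplies h by at most exp ∫dr/(1−r). Each integral extends over the interval between the two probabilities. Call it the *cost* of the move.

If w ≤ 1/2, the moves B → A∪B → A prove the claim. So let w > 1/2, and cut A∖B and B∖A into finitely many pieces of probability at most δ. Starting from B, repeat the following step:

- if the current probability is at most 1/2, add an unused piece of A∖B;
- otherwise, remove an unused piece of B∖A.

When no piece of the required kind is left, the current event is nested with A. Pass to A in one final move.

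The probability first rises from t to beyond 1/2. It then stays within δ of 1/2 until the final move, which leads away from 1/2. The total distance travelled is u + v ≤ 1.

Subtract 2 from both cost integrands, and put s* = max(s, 1−s). The remaining costs are as follows.

- The initial rise from t to 1/2 costs −ln(2t) − 1 + 2t.
- The subsequent moves before the final one cost at most 1/(1/2−δ) − 2 ≤ 5δ in total.
- The final move costs $\int_{x}^{s^*}(1/r-2)\,dr$ for some x ∈ [1/2, 1/2+δ]. This is at most ln(2s*) − 2s* + 1 + δ.

Adding back 2(u+v), the total cost is at most

$$\ln(s^*/t)+2(u+v+t-s^*)+6\delta=\ln(s^*/t)+4w-4\max(s,\tfrac12)+6\delta .$$

Exponentiating gives the claim. □

*Proof of Theorem 4.*

**Step 1: Construction of q.** If $p(A_j)\in\{0,1\}$, then $h(A_j)=0$ by Definition 1. Let g be the least concave majorant on [0,1] of the points (0,0), (1,0) and $(p(A_j),h(A_j))$. It is piecewise linear, with g(0) = g(1) = 0 and g(s) ≤ s.

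Let $0=s_0<\dots<s_k=1$ be its nodes and $\gamma_1>\dots>\gamma_k$ its slopes. Each interior node belongs to a member $C_l$ of the chain with $p(C_l)=s_l$ and $h(C_l)=g(s_l)$. Put $C_0=\emptyset$, $C_k=\Omega$, and

$$\nu=\sum_{l=1}^k\gamma_l\;p\bigl(\,\cdot\,\cap(C_l\setminus C_{l-1})\bigr),\qquad q=p-\frac\nu c .$$

Since ν(Ω) = 0 and $\gamma_l\le1$, the measure q is a probability. Every $A_j$ is nested with all the $C_l$, so $\nu(A_j)=g(p(A_j))\ge h(A_j)$. This is the required inequality on the chain.

To see that q ∈ 𝓜(L), we must show that

$$\nu(B)\le c\,h(B)\tag{9}$$

for every event B. Fix B and put t = p(B). If t ∈ {0,1}, then ν(B) = 0. So assume 0 < t < 1.

**Step 2: Bounding ν(B) by an average over the chain.** Let ρ be the least concave majorant of the points $(s_l,\,p(B\cap C_l))$. Then ρ(0) = 0, ρ(1) = t, and ρ′ is a non-increasing step function with values in [0,1]. Hence there is a finitely supported probability μ on [0,1] with μ((s,1]) = ρ′(s) almost everywhere. Summation by parts gives

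$$\begin{aligned}\nu(B)&=\gamma_kt+\sum_{l<k}(\gamma_l-\gamma_{l+1})\,p(B\cap C_l)\\&\le\gamma_kt+\sum_{l<k}(\gamma_l-\gamma_{l+1})\,\rho(s_l)=\int_0^1g'\rho'\,ds=\int g\,d\mu .\end{aligned}\tag{10}$$

Put u(s) = s − ρ(s) and v(s) = t − ρ(s). An atom s of μ in (0,1) is a corner of ρ. Thus $s=s_l$ for some l, and

$$g(s)=h(C_l),\qquad u(s)=p(C_l\setminus B),\qquad v(s)=p(B\setminus C_l).\tag{11}$$

The lemmas therefore bound g at every interior atom of μ. At 0 and 1, g vanishes.

**Step 3: An integral inequality.** Let 0 < σ < 1. Let F and G be non-negative, increasing C¹ functions on [0,u(σ)] and [0,v(σ)] respectively. Suppose that the two formulas

$$K(s)=(1-s)F(u(s))\quad(s\le\sigma),\qquad K(s)=s\,G(v(s))\quad(s\ge\sigma)$$

agree at σ. Almost everywhere, μ([0,s]) = u′(s) and μ((s,1]) = −v′(s). Integration by parts gives

$$\begin{aligned}\int K\,d\mu=K(\sigma)&+\int_0^\sigma\bigl(F(u)u'-(1-s)F'(u)u'^2\bigr)\,ds\\&+\int_\sigma^1\bigl(-G(v)v'-sG'(v)v'^2\bigr)\,ds .\end{aligned}$$

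Use u(0) = v(1) = 0, and apply the Cauchy–Schwarz inequality to the two quadratic terms. We obtain $\int K\,d\mu\le J$, where

$$J=K(\sigma)+\int_0^{u(\sigma)}\!F+\int_0^{v(\sigma)}\!G-\frac{\bigl(\int_0^{u(\sigma)}\sqrt{F'}\bigr)^2}{\ln\frac1{1-\sigma}}-\frac{\bigl(\int_0^{v(\sigma)}\sqrt{G'}\bigr)^2}{\ln\frac1\sigma}.\tag{12}$$

**Step 4: Proof of part 1.** Take

$$\sigma=1-t,\qquad F(u)=\frac{t+u}{t(1-t-u)},\qquad G(v)=\frac{1-t+v}{(1-t)(t-v)}.$$

Put I = ρ(σ) and P = t(1−t). Concavity of ρ gives I ≥ P, and clearly I ≤ min(t, 1−t). Hence $I=Pe^r$ with 0 ≤ r ≤ λ.

Since u(σ) = 1 − t − I and v(σ) = t − I, the denominators of F and G are positive on the relevant intervals. Both formulas for K(σ) give (1−I)/I. By Lemma 1, (10) and (11), we have ν(B) ≤ J h(B).

Write α = ln(1/t) and β = ln(1/(1−t)). Then ln((1−t)/I) = α − r and ln(t/I) = β − r, and (12) becomes

$$\begin{aligned}J&=\frac{1-I}I+\frac1t\Bigl[\alpha-r-(1-t-I)-\frac{(\alpha-r)^2}\alpha\Bigr]+\frac1{1-t}\Bigl[\beta-r-(t-I)-\frac{(\beta-r)^2}\beta\Bigr]\\&=1+e^r+\frac{e^{-r}-1+r}P-r^2\Bigl(\frac1{t\alpha}+\frac1{(1-t)\beta}\Bigr).\end{aligned}$$

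The inequality $\ln(1/t)\le(1-t)/\sqrt t$, applied to t and to 1 − t, gives

$$\frac1{t\alpha}+\frac1{(1-t)\beta}\ge\frac{\sqrt t+\sqrt{1-t}}P=\frac{\sqrt{1+2\sqrt P}}P\ge\frac1P+4(\sqrt2-1).$$

The last step uses $\sqrt{1+x}\ge1+(\sqrt2-1)x$ on [0,1], together with $2\sqrt P\ge4P$.

On [0,λ] we have $e^{-r}-1+r\le r^2/2$. We also have $e^r\le1+r+0.65\,r^2$ there, because $(e^r-1-r)/r^2$ increases to $(1-\lambda)/\lambda^2<0.65$. Since P ≤ 1/4 and $4\sqrt2-2>3.65$, it follows that

$$J\le2+r-\Bigl(\frac1{2P}+4(\sqrt2-1)-0.65\Bigr)r^2\le2+r-3r^2\le\frac{25}{12}.$$

**Step 5: Proof of part 2.** Here the proof of (9) uses only h ≥ 0 and (3), and both properties also hold for h(¬ ·). Passing to this function and to the complementary chain replaces g(s) by g(1−s) and ν by −ν. Since −ν(¬B) = ν(B), we may assume t ≤ 1/2.

Take

$$\sigma=\tfrac12,\qquad F(u)=\frac{\Phi(t+u)}t,\qquad G(v)=\frac{e^{4v}}t .$$

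The two formulas for K(1/2) agree, because t + u(1/2) = 1/2 + v(1/2). By Lemma 2, (10) and (11), we have $\nu(B)\le e^{6\delta}J\,h(B)$. It remains to show that J ≤ κ.

Put x = −ln(1−t) ∈ (0,λ] and $y=e^{2v(1/2)}-1$. The terms of (12) are given by

$$tK(\tfrac12)=\frac{(1+y)^2}2,\qquad t\!\int\! F=\lambda-x-\frac12+t+\frac{y^2+2y}4,\qquad t\!\int\! G=\frac{y^2+2y}4,$$

$$\sqrt t\int\!\sqrt{F'}=\lambda-x+y,\qquad\sqrt t\int\!\sqrt{G'}=y .$$

Substituting, and then maximizing over y, we get

$$tJ=t+x-\frac{x^2}\lambda+\frac{2xy-(2-\lambda)y^2}\lambda\le t+x-\frac{1-\lambda}{\lambda(2-\lambda)}\,x^2 .$$

Since $t=1-e^{-x}$, it suffices to show that

$$\chi(x)=(\kappa-1)(1-e^{-x})-x+\frac{1-\lambda}{\lambda(2-\lambda)}\,x^2$$

is non-negative on [0,λ]. Using κ − 1 = 2λ/(2−λ), we find χ(0) = χ(λ) = χ′(λ) = 0. Moreover χ‴ > 0. The remainder formula for Hermite interpolation therefore gives, for some ζ ∈ [0,λ],

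$$\chi(x)=\frac{\chi'''(\zeta)}6\,x\,(x-\lambda)^2\ge0 .$$

Thus J ≤ κ. This proves (9), and with it Theorems 4 and 1. □

## 6 Concluding Remarks

The profile b of Section 4 comes from the equality case of the last proof. One takes t = 1/2, the maximizing value y = λ/(2−λ), and equality in both applications of the Cauchy–Schwarz inequality. The resulting function ρ′ is b.

The excess of κ over 2 requires the generality of Wallner's third class. Suppose that L = f∘p with f bi-elastic, and put f₁(s) = s − f(s). For 0 < t < 1, bi-elasticity gives

$$f_1(s)\le f_1(t)\Bigl(\frac st+\frac{1-s}{1-t}\Bigr).$$

The right side is affine in s, so in Step 1 we get ν(B) ≤ g(t) ≤ 2h(B). This is the classical argument mentioned in Section 1. Our lower bounds accordingly concern the full class of Definition 1, and we make no hardness claim for the subclass f∘p.

For the class of all precise centres, including those with large atoms, the optimal constant lies between κ = 2.0607… and 25/12 = 2.0833…. The same holds for 2-monotone centres on finite spaces. We have not determined its exact value in these two cases.
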